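# The Limits of Fairness Shields: A Two-Metric Impossibility Theorem for Binary Decisions, and the Price of Fairness on Every Run

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness shield overrides a deployed classifier so that its decisions pass a fairness audit on every run. Shields have so far been built to equalize one metric across groups. We show that a second metric forces them to discard almost all of the classifier's information as the bias threshold $\kappa$ shrinks.

Suppose that decisions and labels are binary, each label is revealed after the decision, and any arrival sequence is possible. If a shield equalizes two ratio metrics of the confusion matrix, then on long nondegenerate runs its normalized confusion matrices are within $O(\sqrt\kappa)$ of those of a coin toss. Under periodic audits they are within $O(\kappa)$. Randomized shields obey these bounds with high probability, and deterministic shields must give almost everyone the same decision. Both exponents are optimal. The result covers equalized odds, even when the classifier is perfectly fair in distribution.

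We then compute what shielding costs, letting periodic audits skip small samples. For $d$ ratio metrics, any finite decision set and more than $2d$ groups, we determine the optimal long-run cost of periodic shields at all but countably many thresholds. For equalized odds with two groups, we determine the asymptotically optimal cost of randomized shields, both under periodic audits and under a single audit.

## 1 Introduction

A classifier that is fair in distribution can still produce an unfair record. *Fairness shields* (Cano et al. 2025) address this by correcting decisions at runtime. The record is audited once, at a *bounded horizon*, or *periodically*. The shield uses a model of the population to keep its cost low, but its fairness guarantee must hold even when that model is wrong.

The known periodic shields equalize a single ratio, such as the acceptance rate or the true positive rate. Cano et al. ask for extensions to broader classes of properties, and their periodic constructions are best-effort in cost. The most prominent missing property is equalized odds (Hardt, Price, and Srebro 2016), which equalizes two ratios. This paper asks which properties can be shielded and how much it costs to shield them.

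**Example 1 (Running example: a fair screening test).** Two equally large groups are screened for a condition that half of each group has. The test is correct with probability $(1+J)/2$, whatever the person's group and status. The true status becomes known after the decision. In distribution, every metric is the same in both groups, so one might expect a shield to be almost idle. Tab. 1 shows that this depends on the property.

| Requirement | Best accuracy |
|---|---|
| Equalized odds in distribution | 90% |
| Equal opportunity, periodic audits, deterministic shield | 90% |
| Equalized odds, one audit, randomized shield | 69.4% |
| Equalized odds, periodic audits, randomized shield | 55% |
| Equalized odds, periodic audits, deterministic shield | 52.2% |

*Table 1: Ex. 1 with $J=0.8$ and $\kappa=0.05$, from Cors. 5, 6 and 8. The values are limits for long runs and vanishing failure probability. In the periodic rows, the minimum audited sample size also grows.*

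**Two metrics are too many.** Our main result (Thm. 1) concerns binary decisions and labels, and any two ratio metrics. Consider a long run on which the metrics are independent and their denominators grow linearly. If the shield equalizes both metrics, its decisions on that run are almost independent of the ground truth. The classical impossibility theorems of fairness need three equalized quantities and unequal base rates. At runtime two quantities suffice, and the groups may be statistically identical.

**The price of periodic shielding.** With $d$ ratio metrics and more than $2d$ groups, every periodic shield keeps the groups' welfare values in a box that can be defended against uninformative labels (Lem. 3). This gives a finite-dimensional formula for the optimal cost. An explicit shield approaches it when audits skip small samples (Thm. 4).

**The price of a single audit.** For equalized odds with two groups and randomized shields, the limiting optimal cost is the value of an explicit convex program (Thm. 7). In Ex. 1 with $J\ge2\kappa$, the best accuracy is $\frac12+\sqrt{\kappa(J-\kappa)}$.

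The main text gives the ideas, and App. A contains the proofs.

## 2 Shielding Several Metrics

**Shields.** Fix finite sets $\mathcal X$ of inputs, $\mathcal Y$ of decisions and $\mathcal Z$ of labels. The inputs are partitioned into $k\ge2$ nonempty groups. An input may also carry the classifier's recommendation and confidence. At each step the shield sees an input $x$, outputs a decision $y$, and then sees the label $z$. A *trace* is a finite sequence of such triples. A *shield* maps a trace and an input to a distribution on $\mathcal Y$.

**Environments and cost.** An *environment* maps a trace to a distribution of the next pair $(x,z)$. It cannot see the shield's next coin toss. The *nominal* environment draws pairs independently from a known distribution $\theta$ with full support. A step costs $c(x,y,z)\in[0,1]$, which can express intervention costs or classification errors. Cost is always measured in the nominal environment.

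**Fairness.** The *confusion matrix* $M^g\in\mathbb N^{\mathcal Y\times\mathcal Z}$ counts the decision–label pairs of group $g$ in a trace. A *ratio metric* is $W=\mathtt{num}/\mathtt{den}$, where $\mathtt{num}$ and $\mathtt{den}$ are linear forms whose coefficients satisfy
$$0\le \mathtt{num}(y,z)\le\mathtt{den}(y,z)\le1 .$$

A *property* consists of metrics $W_1,\dots,W_d$, a threshold $\kappa\in(0,1)$, and a minimum sample size $N\ge0$. The *welfare value* $W_i(M^g)$ is *counted* if $\mathtt{den}_i(M^g)>N$. An audit *passes* if any two counted values of the same metric differ by at most $\kappa$. The convention of Cano et al. is $N=0$.

Tab. 2 lists common metrics. *Equalized odds* consists of the true positive rate and the false positive rate.

| Metric | $W$ | Signs | Holdable intervals |
|---|---|---|---|
| Acceptance rate | (TP+FP)/total | $+,+,-,-$ | all |
| True positive rate | TP/(TP+FN) | $+,0,-,0$ | all |
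| False positive rate | FP/(FP+TN) | $0,+,0,-$ | all |
| Precision | TP/(TP+FP) | $+,-,0,0$ | all |
| Negative predictive value | TN/(TN+FN) | $0,0,-,+$ | all |
| Accuracy | (TP+TN)/total | $+,-,-,+$ | those containing $1/2$ |
| $F_1$ | TP/(TP+FP/2+FN/2) | $+,-,-,0$ | those containing $0$ |

*Table 2: The signs are those of the coefficients of $\mathtt{num}-v\,\mathtt{den}$ on TP, FP, FN, TN, for $0<v<1$. The last column is explained in Sec. 4.*

**Definition 1 (Sure and sound shields).** A bounded-horizon shield is audited at time $T$. A periodic shield is audited at times $T,2T,\dots$, each time on the whole trace. A shield is *sure* if it is deterministic and passes all audits on every sequence of inputs and labels. It is *$\delta$-sound* if, in every environment, it passes all audits with probability at least $1-\delta$.

Since $\theta$ has full support, being sure is the requirement of Cano et al. Soundness relaxes it by allowing coins and a small risk of failure.

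For distributions $q$ on $\mathcal Y$ and $p$ on $\mathcal Z$, let $q\otimes p$ be the matrix with entries $q(y)p(z)$. We identify a distribution on $\{0,1\}$ with the probability of $1$. Norms are Euclidean.

## 3 Impossibility of Shielding Two Metrics

In this section $\mathcal Y=\mathcal Z=\{0,1\}$. Fix two metrics $W_1,W_2$ of the property and two groups $a,b$.

**Definition 2 (Regular and uninformative traces).** For a trace of length $t$, let $h_i=\mathtt{num}_i-W_i(M^a)\,\mathtt{den}_i$. The trace is *$\gamma$-regular* if

- $\mathtt{den}_i(M^g)\ge\gamma t$ for $i\in\{1,2\}$ and $g\in\{a,b\}$, and
- $\|\lambda_1h_1+\lambda_2h_2\|\ge\gamma\|\lambda\|$ for all $\lambda\in\mathbb R^2$.

It is *$\varepsilon$-uninformative* if there is a single $q\in[0,1]$ such that
$$\bigl|M^g_{1z}-q\,(M^g_{0z}+M^g_{1z})\bigr|\le\varepsilon t\qquad\text{for all }g\in\{a,b\},\ z\in\{0,1\}.$$

An uninformative trace has roughly the statistics of accepting everyone with probability $q$.

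The form $h_i$ is proportional to the gradient of $W_i$, so the second regularity condition says that the metrics are independent. For equalized odds it follows from the first condition, because $h_1$ and $h_2$ are orthogonal with norms at least $1/\sqrt2$.

No two sign patterns in Tab. 2 are equal or opposite. By compactness, for each of the 21 pairs of metrics and each $\beta>0$, there is therefore a $\gamma>0$ such that every trace whose eight counters are at least $\beta t$ is $\gamma$-regular.

**Theorem 1 (Two-metric impossibility).** *Let decisions and labels be binary. For every $\gamma>0$ there is a constant $C$, depending only on $\gamma$, with the following property. Let $t\ge\max\{1/\kappa,\,3N/\gamma\}$ be an audit time. Put $\varepsilon=\sqrt\kappa$ for bounded-horizon shields and $\varepsilon=\kappa$ for periodic shields.*

*(a) For every $\delta$-sound shield and every environment, the probability that the trace of length $t$ is $\gamma$-regular but not $C\varepsilon$-uninformative is at most $6\delta+8e^{-\kappa^2t/2}$.*

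*(b) Every $\gamma$-regular trace of length $t$ produced by a sure shield is $C\varepsilon$-uninformative with $q\in\{0,1\}$.*

The theorem applies in particular to the nominal environment. The loss is thus incurred on ordinary runs, because the shield has to stay prepared for unusual ones.

The reason is geometric. Normalized confusion matrices form a tetrahedron, and fixing two independent metrics leaves a line in it. The matrices $q\otimes p$ form a quadric surface.

Suppose that for a while only group $a$ arrives, with labels drawn from a coin of bias $p$. The new decisions must have a confusion matrix on the quadric. The welfare of group $b$ is frozen, so this matrix must also lie near the line. Using $p=0,\frac12,1$, the line meets the quadric three times, and hence lies on it. The current confusion matrix is on the line, so it is a product too.

Under a single audit, such a burst must fit before the horizon. A burst of length $rT$ gives an error of order $\kappa/r+r$, which explains the square root. The bursts keep all cumulative denominators linear in $t$. Assuming that these denominators are large, as is done for the Dynamic shields of Cano et al., therefore does not avoid the theorem.

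**Proposition 2 (Tightness).** *Consider equalized odds in Ex. 1. Some sure bounded-horizon shields have nominal accuracy tending to $\frac12+J\sqrt\kappa/20$ as $T\to\infty$. For $N$ large, some sure periodic shields have long-run accuracy $\frac12+\Omega(J\kappa)$ with probability close to one. Hence neither exponent in Thm. 1 can be improved.*

## 4 The Price of Periodic Shielding

The sets $\mathcal Y$ and $\mathcal Z$ and the number $d$ of metrics are now arbitrary.

### 4.1 Holdable Boxes

A *box* is a set $B=\prod_i[l_i,u_i]\subseteq[0,1]^d$, and its *width* is its longest side. A matrix $\mu$ *fits* $B$ if the $2d$ *side forms*
$$\mathtt{num}_i-u_i\,\mathtt{den}_i\qquad\text{and}\qquad l_i\,\mathtt{den}_i-\mathtt{num}_i$$
are all nonpositive at $\mu$.

**Definition 3 (Holdable boxes).** A box is *holdable* if for every distribution $p$ on $\mathcal Z$, some $q\otimes p$ fits it. It is *surely holdable* if for every map $f:\mathcal Y\to\mathcal Z$, some probability matrix supported on the graph of $f$ fits it.

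These are forms of Blackwell's (1956) condition. His criterion for convex sets does not apply to fairness directly, because the set of fair counter values is not convex. The next lemma reduces the problem to boxes.

**Lemma 3 (Periodic shields stay in holdable boxes).** *Run a $\delta$-sound periodic shield in any environment. With probability at least $1-\delta$, the following hold at every audit.*

*(i) The audit passes.*

*(ii) If $k>2d$, all counted values lie in the corresponding sides of one holdable box of width at most $\kappa$.*

*(iii) If all $d$ values of a group are counted, the box of points within $\kappa$ of them in every coordinate is holdable.*

*For a sure shield these statements always hold, with surely holdable boxes.*

For (ii), the environment freezes the at most $2d$ groups with extreme values and probes another group. The bounding box can then only grow, so it converges, and its limit has survived every probe.

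### 4.2 The Optimal Cost

A *static policy* $\sigma$ assigns a distribution on $\mathcal Y$ to each input. Let $c(\sigma)$ be its expected nominal cost, and let
$$m^g_\sigma(y,z)=\sum_{x\text{ in group }g}\theta(x,z)\,\sigma(y\mid x).$$
Define
$$P(\kappa)=\min\{c(\sigma):\ \text{all }m^g_\sigma\text{ fit one holdable box of width at most }\kappa\},$$
with $\min\emptyset=\infty$. Define $P_{\rm sure}$ in the same way using surely holdable boxes. Both kinds of holdability are preserved under limits, so finite minima are attained.

**Theorem 4 (Cost of periodic shields).**

*(a) Let $0<\eta<\kappa$ with $P(\kappa-\eta)<\infty$, let $\delta,\zeta\in(0,1)$, and suppose that*
$$N\ge16\eta^{-2}\ln\frac{4dk}{\delta\zeta}.$$
*Some shield is $\delta$-sound with an audit at every step, and its average cost converges to $P(\kappa-\eta)$ with nominal probability at least $1-\zeta$.*

*(b) Let $k>2d$. For all $N$ and $T$, the average cost of every $\delta$-sound periodic shield has limit inferior at least $P(\kappa)$ with nominal probability at least $1-\delta$.*

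*(c) For any $k\ge2$, statement (b) holds with $P(2\kappa)$ in place of $P(\kappa)$, provided that $\mathtt{den}_i(m^g_\sigma)>0$ for all $i,g,\sigma$.*

*The same holds for sure shields and $P_{\rm sure}$, with $\delta$ omitted from the bound on $N$ and with probability one in (b) and (c).*

We say that periodic shielding *has price* $P^*$ if $P^*$ is a lower bound in the sense of (b) and can be approached, as in (a), by taking $N$ large. For $k>2d$ the price is $P(\kappa)$ wherever $P$ is finite and continuous, and no $\delta$-sound shield with $\delta<1$ exists where $P$ is infinite. Since $P$ is monotone, this covers all but countably many thresholds.

**Synthesis.** Take an optimal policy $\sigma$ and box $B$ for the threshold $\kappa-\eta$, and let $\lambda=\eta/4$.

1. Keep a weight $w_h^g$, initially $1$, for each group $g$ and each side form $h$ of $B$. After a step of group $g$, multiply it by $1+\lambda h(y,z)$.
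2. Follow $\sigma$ until the average weight reaches $1/\zeta$.
3. From then on, answer each input of group $g$ so that $\sum_hw^g_h$ does not increase in expectation, whatever the label. A sure shield picks a decision for which this sum cannot increase.

This shield makes no assumption on how often each group appears.

### 4.3 Consequences

**Corollary 5 (Single metrics that are free).** *Let $k\ge2$, and let the property consist of one of the first five metrics of Tab. 2. Then $P(\kappa)=P_{\rm sure}(\kappa)$ is the least cost of a static policy that is fair in distribution. Wherever this function is continuous, it is the price of both sound and sure periodic shielding.*

Not every single metric is free. By Lem. 3(iii) and Tab. 2, periodically equalizing accuracy keeps every counted accuracy within $\kappa$ of $1/2$. Equalizing $F_1$ keeps every counted $F_1$ score at most $\kappa$.

For equalized odds, let $\rho^g_z$ be the acceptance rate among members of group $g$ with label $z$.

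**Corollary 6 (Periodic equalized odds).** *With two groups, the price of sound periodic shielding for equalized odds is the least $c(\sigma)$ subject to*
$$|\rho^a_z-\rho^b_z|\le\kappa\quad(z=0,1),\qquad|\rho^g_1-\rho^g_0|\le2\kappa\quad(g=a,b).$$
*For $\kappa<1/3$, the price of sure periodic shielding is the least $c(\sigma)$ such that either all four rates are at most $\kappa$ or all four are at least $1-\kappa$.*

**Example 2 (Continuation of Ex. 1).** Let $J\ge2\kappa$ and $\kappa<1/3$. The accuracy in group $g$ is $(1+\rho_1^g-\rho_0^g)/2$, so randomized periodic shields reach $\frac12+\kappa$. Every policy has $\rho_0^g\ge\rho_1^g(1-J)/(1+J)$, with equality if it accepts only positive tests, and symmetrically for rejections. Sure periodic shields therefore reach $\frac12+\kappa J/(1+J)$.

## 5 The Price of Equalized Odds over a Bounded Horizon

Consider equalized odds with two groups and any fixed $N\ge0$. Write $\bar g$ for the other group and $\bar z=1-z$. As the horizon approaches, less time remains for a harmful burst, so the shield can use the classifier more. We therefore need policies that change over time.

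A *schedule* is a measurable family $(\sigma_s)_{s\in[0,1]}$ of static policies. Its cost is $\int_0^1c(\sigma_s)\,ds$. Let
$$F^g(s)=\int_0^sm^g_{\sigma_r}\,dr,$$
and let $\rho^g_z=\rho^g_z(s)$ be the acceptance rates of $F^g(s)$. Let $n^g_z$ be the nominal probability of group $g$ and label $z$.

**Definition 4 (Feasible schedules).** A schedule is *$\kappa$-feasible* if, for all $s\in(0,1)$, $g$ and $z$,
$$|\rho^a_z-\rho^b_z|\le\kappa,\tag{1}$$
$$(1-s)\bigl(\rho^{\bar g}_z-\rho^{\bar g}_{\bar z}-2\kappa\bigr)\le s\Bigl(\sqrt{n^g_z(\kappa+\rho^g_z-\rho^{\bar g}_z)}+\sqrt{n^g_{\bar z}(\kappa+\rho^{\bar g}_{\bar z}-\rho^g_{\bar z})}\Bigr)^2.\tag{2}$$

The rates are linear in the schedule and the right side of (2) is concave, so the feasible schedules form a convex set. Eq. (2) says that the audit can still be passed if all remaining individuals come from group $g$ and the classifier knows nothing about them.

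**Theorem 7 (Cost of bounded-horizon shields).** *Consider equalized odds with two groups. Let $\delta_T\to0$ with $\ln(1/\delta_T)=o(T)$. As $T\to\infty$, the optimal expected average cost of $\delta_T$-sound shields with horizon $T$ converges to the infimum of the costs of $\kappa$-feasible schedules.*

**Corollary 8 (Square-root law).** *In Ex. 1 with $J\ge2\kappa$, the optimal limiting accuracy of these shields is*
$$\tfrac12+\sqrt{\kappa(J-\kappa)}.$$
*An optimal schedule follows the test with probability $\min\{1,\ \kappa(1+(1-s)^{-2})/J\}$ and otherwise tosses a fair coin.*

## 6 Related Work

Bounded-horizon and periodic fairness were formulated by Alamdari et al. (2024) and enforced by Cano et al. (2025). Our boxes extend the welfare bounds of their Static-BW shields. Thm. 4 shows that cumulative bounds of this kind lose nothing asymptotically when $k>2d$. Cano, Henzinger, and Kueffner (2025; 2026) give further enforcers, including randomized ones, for a running average or a difference of acceptance rates. These works do not treat several metrics at once.

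The distributional impossibility theorems are due to Chouldechova (2017) and Kleinberg, Mullainathan, and Raghavan (2017); see also Pleiss et al. (2017). They combine equalized odds with predictive parity or calibration, and they rely on unequal base rates.

The closest online result is by Blum et al. (2018). Using two-phase sequences, they show that equal false negative rates are incompatible with low regret on adversarial data. Our proofs also switch the environment once, but we impose no performance requirement after the switch. In our model equal false negative rates are asymptotically free (Cor. 5), and the obstruction comes from adding a second metric.

Chzhen, Giraud, and Stoltz (2021) apply Blackwell approachability to asymptotic fairness with i.i.d. group arrivals. Fournier et al. (2017) study approachability under constraints that hold at all times. Pairing a worst-case guarantee with a nominal expected cost is the beyond-worst-case synthesis of Bruyère et al. (2014).

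Several of our tools are classical. The ruled surface of independent $2\times2$ tables is described by Fienberg and Gilbert (1970). The weights in Sec. 4 use the Prod update of Cesa-Bianchi, Mansour, and Stoltz (2007), combined with Blackwell's minimax step.

## 7 Discussion and Future Work

**What the impossibility depends on.** Thm. 1 uses the shield's promise to be fair whatever the sequence of groups and labels. A user who trusts $\theta$ and accepts a small failure probability can rely on static post-processing instead. Intermediate models, such as bounded drift, remain to be studied.

**More than two decisions.** Thm. 1 is specific to binary decisions, while Thm. 4 also covers scores. Let the metrics be the fractions of positive labels at each score. A box is then holdable exactly when its sides cover $[0,1]$, and surely holdable exactly when one side is all of $[0,1]$. This mirrors the known gap between randomized and deterministic calibration (Foster and Vohra 1998; Oakes 1985).

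**Open cases.** For general properties with $k\le2d$, Thm. 4 leaves a factor of two in the threshold and needs positive denominators. For sure bounded-horizon shields, we have found the order $\sqrt\kappa$ but not the exact cost.

## A Detailed Proofs

We use two standard inequalities.

- **Azuma.** A sum of $R$ martingale differences in $[-1,1]$ exceeds $\varepsilon R$ in absolute value with probability at most $2e^{-\varepsilon^2R/2}$.
- **Ville.** A nonnegative supermartingale started at $x$ ever reaches $x/\delta$ with probability at most $\delta$.

### A.1 The Impossibility Theorem

**Proof of Theorem 1.** Constants in $O(\cdot)$ depend only on $\gamma$. Every trace is $1$-uninformative with $q=0$, so we may assume that $\varepsilon$ is smaller than a suitable constant depending on $\gamma$.

*Floods.* In the bounded-horizon case, put $R=\lceil\varepsilon t\rceil\le2\varepsilon t$ and branch at time $t-R$. In the periodic case, put $R=t$ and branch at time $t$.

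A *flood of $g$* continues the trace from the branching time with $R$ copies of one input of group $g$. It ends at an audit. Its *profile* is the confusion matrix of these $R$ steps divided by $R$. It is *fair* if all audits up to its end pass.

For each $g\in\{a,b\}$ and $p\in\{0,\frac12,1\}$ we want a fair flood with profile
$$\mu^g_p=q^g_p\otimes p+O(\varepsilon),\tag{3}$$
with no error term when $p\in\{0,1\}$.

For a sure shield, use constant labels when $p\in\{0,1\}$. When $p=\frac12$, alternate the labels separately along the accepted and the rejected individuals. The error is $O(1/R)=O(\varepsilon)$.

For a $\delta$-sound shield, draw the labels independently with bias $p$. Run the true continuation and the six floods from the same prefix. Each prefix together with its flood is a run in some environment, so all six floods are fair except with probability $6\delta$. For $p=\frac12$, Azuma's inequality gives $|\mu_{y1}-\mu_{y0}|\le\varepsilon$ for both $y$ and both groups, except with probability $8e^{-\varepsilon^2R/2}\le8e^{-\kappa^2t/2}$.

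The rest of the proof is deterministic. Assume that these six fair floods exist and that the true trace is $\gamma$-regular. Let $m^g$ be $M^g$ scaled to total mass one. Put $v_i=W_i(M^a)$ and $H\mu=(h_1(\mu),h_2(\mu))$. Then $Hm^a=0$ and $\|H\|=O(1)$.

*Step 1: what fairness says about floods.* We claim that $Hm^b=O(\varepsilon)$, and that there are $\omega^a,\omega^b\in\mathbb R^2$ with $\omega^a_i\omega^b_i\le0$ such that the profile $\mu$ of every fair flood of $g$ satisfies
$$H\mu=\omega^g+O(\varepsilon).\tag{4}$$

In the periodic case, the audit at time $t$ gives $|W_i(M^b)-v_i|\le\kappa$. The audit at time $2t$ then gives $|W_i(M^g+t\mu)-v_i|\le2\kappa$. Hence $HM^g$ and $H(M^g+t\mu)$ are both $O(\kappa t)$, and the claim holds with $\omega^g=0$.

In the bounded-horizon case, let $A^g$ be the confusion matrix at the branching time. Then $D^g_i=\mathtt{den}_i(A^g)$ lies in $[\gamma t/2,t]$, so the corresponding values are counted. If a continuation adds the matrix $E$ and $W'=W_i(A^g+E)$, then
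$$D^g_i\bigl(W'-W_i(A^g)\bigr)=\mathtt{num}_i(E)-W'\mathtt{den}_i(E).\tag{5}$$
Thus any continuation changes these welfare values by $O(R/t)=O(\varepsilon)$.

The true continuation shows that $W_i(A^a)=v_i+O(\varepsilon)$. Any fair flood then shows that $W_i(A^b)=v_i+O(\varepsilon)$. So in every continuation both groups end with welfare $v_i+O(\varepsilon)$. In particular, $Hm^b=O(\varepsilon)$.

For a fair flood of $g$ we also have $|W'-W_i(A^{\bar g})|\le\kappa$, where $\bar g$ is the other of the two groups. Divide (5) by $R$ and use $\kappa t/R\le\varepsilon$. This gives (4) with
$$\omega^g_i=D^g_i\bigl(W_i(A^{\bar g})-W_i(A^g)\bigr)/R,$$
and these numbers satisfy $\omega^a_i\omega^b_i\le0$.

*Step 2: $H$ is invertible once the label frequencies are fixed.* Let $S\mu=(\mu_{00}+\mu_{10},\ \mu_{01}+\mu_{11})$ be the label marginal. We claim that
$$\|w\|=O(\|Hw\|)\qquad\text{for all }w\in\ker S.\tag{6}$$

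Put $U^g=\mu^g_1-\mu^g_0$. Then $SU^g=(-1,1)$, and $HU^g=O(\varepsilon)$ by (4). The vectors $Sm^a$ and $SU^a$ have determinant $1$. Hence every unit matrix $\nu$ can be written as $\alpha m^a+\beta U^a+w$, where $w\in\ker S$ and $\alpha,\beta,\|w\|$ are bounded by absolute constants.

Given a unit vector $\lambda\in\mathbb R^2$, regularity provides a unit $\nu$ with $\lambda\cdot H\nu\ge\gamma$. Its component $w$ satisfies
$$\lambda\cdot Hw\ge\gamma-O(\varepsilon)\ge\gamma/2.$$
So the adjoint of $H|_{\ker S}$ has least singular value $\Omega(\gamma)$. Since $\ker S$ has dimension two, $H|_{\ker S}$ is a square map, and (6) follows.

*Step 3: all six floods have the same acceptance rate.* The matrix
$$2\bigl(q^g_{1/2}\otimes\tfrac12\bigr)-\mu^g_0-\mu^g_1$$
lies in $\ker S$. By (3) and (4), its image under $H$ is $O(\varepsilon)$. Its row $y=1$ is $(q^g_{1/2}-q^g_0,\ q^g_{1/2}-q^g_1)$, which is therefore $O(\varepsilon)$ by (6).

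Likewise, $U^a-U^b$ lies in $\ker S$ and has image $O(\varepsilon)$. Its entry $(1,1)$ is $q^a_1-q^b_1$. Thus all six rates equal $q+O(\varepsilon)$, where $q=q_1^a$.

*Step 4: conclusion.* By Step 3, $\mu^a_1-\mu^b_1=O(\varepsilon)$, so (4) gives $\omega^a-\omega^b=O(\varepsilon)$. Since $\omega^a_i\omega^b_i\le0$, both vectors are $O(\varepsilon)$. Hence $H(q\otimes p)=O(\varepsilon)$ for $p\in\{0,1\}$, and by linearity for all $p\in[0,1]$.

Let $m$ be any probability matrix with $Hm=O(\varepsilon)$, and let $p$ be its frequency of label $1$. Then $m-q\otimes p\in\ker S$, so (6) gives
$$m=q\otimes p+O(\varepsilon).\tag{7}$$
Applying (7) to $m^a$ and $m^b$ shows that the trace is $O(\varepsilon)$-uninformative. This proves (a).

For a sure shield, consider one more flood of $a$, in which each label equals the decision. It is fair, so by (4) its profile satisfies (7). Its off-diagonal entries vanish, and therefore
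$$\min\{q,1-q\}\le q(1-p)+(1-q)p=O(\varepsilon).$$
Rounding $q$ proves (b). ∎

**Proof of Proposition 2.** Let $R=\lfloor\sqrt\kappa\,T/10\rfloor$ and $T\ge20/\kappa$. The shield rejects everyone up to time $T-R$. If some group–label pair has then occurred fewer than $T/5$ times, it keeps rejecting, and the audit passes. Otherwise it follows the test until one of the two gaps $|\rho^a_z-\rho^b_z|$ exceeds $\kappa/2$, and rejects from then on.

In the second case, every rate stays at most $5R/T$. One step changes a gap by at most $5/T\le\kappa/4$. The final rejections lower each rate by at most $(5R/T)^2\le\kappa/4$. So the final gaps are at most $\kappa$, and the shield is sure.

In the nominal environment, the law of large numbers shows that the shield follows the test for all of the last $R$ steps with probability tending to one. Its accuracy thus tends to $\frac12+\frac{\sqrt\kappa}{10}\cdot\frac J2$.

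The periodic claim follows from Ex. 2, applied with threshold $\min\{\kappa,1/4,J/2\}\ge J\kappa/4$ when $J\geq 1/2$. For general $J$, apply Thm. 4(a) directly: the box $[0,\kappa/2]^2$ is surely holdable by rejecting, and the policy that accepts positive tests with probability $\kappa/2$ and rejects otherwise fits it, with accuracy $\frac12+J\kappa/4$.

Finally, long nominal traces are $\frac15$-regular with probability tending to one. If they are $\varepsilon$-uninformative, their accuracy is $\frac12+O(\varepsilon)+o(1)$. So both exponents are optimal. ∎

### A.2 Periodic Shielding

**Proof of Lemma 3.** Modify the environment so that it starts *probing* at the first audit where (ii) or (iii) fails. We show that probing almost surely leads to a failed audit. The probability that any of (i)–(iii) ever fails is then at most the failure probability in the modified environment, which is at most $\delta$.

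Let $(p_n)$ list every rational distribution on $\mathcal Z$ infinitely often. Phase $n$ of probing starts at an audit time $t_n$ and lasts $nt_n$ steps, so it ends at an audit. It presents a single group, with independent labels drawn from $p_n$. Let $q_n$ be the empirical distribution of the decisions in that phase.

The earlier counters have total mass at most $t_n$. By Azuma's inequality and Borel–Cantelli, the probed group's matrix at the end of phase $n$ almost surely satisfies
$$M/(nt_n)=q_n\otimes p_n+o(1).\tag{8}$$

Suppose that (8) holds and that, at the end of every phase, the probed group's counted values lie in the sides of a fixed box $B$. We claim that $B$ is holdable. Fix a rational $p$, and let $q$ be a limit point of $q_n$ along the phases with $p_n=p$. There are two cases for each metric $i$.

- If $\mathtt{den}_i(q\otimes p)>0$, metric $i$ is eventually counted along this subsequence, so $W_i(q\otimes p)\in[l_i,u_i]$.
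- If $\mathtt{den}_i(q\otimes p)=0$, both side forms of metric $i$ vanish at $q\otimes p$.

Hence $q\otimes p$ fits $B$. Compactness extends this to all $p$, which proves the claim.

If (iii) fails for a group, always probe one other group. If all audits passed, the claim would show that the box in (iii) is holdable, a contradiction.

If instead (ii) fails, choose the probed group anew in each phase. For every metric that has a counted value, mark one group with the largest and one with the smallest counted value. Since $k>2d$, some group is unmarked, and we probe it.

The smallest interval containing the counted values of a metric then cannot shrink from one phase to the next. If all audits passed, these nested intervals would have length at most $\kappa$. The closures of their unions would form a box of width at most $\kappa$, where we use $\{0\}$ for a metric that is never counted. This box is holdable by the claim, and it contains the values counted when probing began. This contradicts the failure of (ii).

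For a sure shield, let the phases cycle through all maps $f:\mathcal Y\to\mathcal Z$ and use the labels $z=f(y)$. Then (8) holds with a probability matrix on the graph of $f$ in place of $q_n\otimes p_n$, and the same argument applies. ∎

**Lemma 9 (Minimax step).** *Let $h_1,\dots,h_n$ be linear forms and let $w_1,\dots,w_n\ge0$.*

*(a) Suppose that for each $p$, some $q\otimes p$ makes all $h_j$ nonpositive. Then some $q$ satisfies $\sum_{j,y}w_jq(y)h_j(y,z)\le0$ for all $z$.*

*(b) Suppose that for each $f$, some probability matrix on the graph of $f$ makes all $h_j$ nonpositive. Then some $y$ satisfies $\sum_jw_jh_j(y,z)\le0$ for all $z$.*

*Proof.* Part (a) is the minimax theorem for the matrix $\sum_jw_jh_j$. If (b) failed, each $y$ would have a label $f(y)$ at which this matrix is positive. Its average over any distribution on the graph of $f$ would then be positive, contrary to the hypothesis. ∎

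Call boxes $(B^g)$, one for each group, *$\kappa$-compatible* if any two points from boxes of different groups differ by at most $\kappa$ in each coordinate.

**Proof of Theorem 4(a).** We prove slightly more. Let $(B^g)$ be $(\kappa-\eta)$-compatible holdable boxes, and let $\sigma$ be a policy such that $m^g_\sigma$ fits $B^g$. Run the shield of Sec. 4.2, using the side forms of $B^g$ for group $g$. Its third step is possible by Lem. 9. Let $\Psi$ be the average of the $2dk$ weights.

*Cost.* Under $\sigma$ in the nominal environment, each weight is a supermartingale, because $h(m^g_\sigma)\le0$. By Ville's inequality, the shield ever leaves $\sigma$ with probability at most $\zeta$. On the remaining runs, its average cost almost surely converges to $c(\sigma)$.

*Fairness.* Up to and including the switch, $\Psi\le2/\zeta$. After the switch, $\Psi$ is a supermartingale in every environment. So with probability at least $1-\delta$, every weight stays at most $e^L$, where $L=\ln(4dk/(\delta\zeta))$.

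A side form $h$ of metric $i$ satisfies $h(y,z)^2\le\mathtt{den}_i(y,z)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$\lambda h(M^g)-\lambda^2\mathtt{den}_i(M^g)\le\ln w^g_h\le L .$$
A counted value has $\mathtt{den}_i(M^g)>N\ge L/\lambda^2$. Therefore $h(M^g)/\mathtt{den}_i(M^g)\le2\lambda=\eta/2$. Every counted value is thus within $\eta/2$ of its side of $B^g$, and all audits pass.

*Sure shields.* With surely holdable boxes, $\Psi$ never increases after the switch. The bound then holds on all runs with $L=\ln(4dk/\zeta)$. Coins are used only to sample from $\sigma$. Fixing them in advance gives a sure shield, and by Fubini's theorem some choice of coins keeps the cost guarantee. ∎

**Proof of Theorem 4(b) and (c).** In the nominal environment, the input frequencies converge almost surely. By the strong law for bounded martingale differences, also
$$\frac1t\sum_{j\le t}\mathbf 1[x_j=x,\,y_j=y]\bigl(\mathbf 1[z_j=z]-\theta(z\mid x)\bigr)\to0 .$$
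So every limit point of the empirical distribution of $(x,y,z)$ has the form $\theta(x,z)\sigma(y\mid x)$.

Audits are $T$ steps apart, so the limit inferior of the average cost is attained along audit times. Choose such a subsequence on which the empirical distribution converges. The limit inferior is then $c(\sigma)$ for the limiting policy $\sigma$.

For (b), pass to a further subsequence on which the boxes of Lem. 3(ii) converge. Their limit is holdable and has width at most $\kappa$. If $\mathtt{den}_i(m^g_\sigma)>0$, the corresponding value is eventually counted and converges to $W_i(m^g_\sigma)$. Otherwise both side forms vanish at $m^g_\sigma$. Thus all $m^g_\sigma$ fit the limit box, and $c(\sigma)\ge P(\kappa)$.

For (c), all values are eventually counted. Use the box of Lem. 3(iii) around any one group. It has width at most $2\kappa$ and, by Lem. 3(i), contains the values of all groups. The proof for sure shields is the same. ∎

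**Proof of Corollary 5 and of the last column of Tab. 2.** Let $h=\mathtt{num}-v\,\mathtt{den}$ with $v\in[0,1]$. For the first three metrics, row $y=1$ of $h$ is nonnegative and row $y=0$ is nonpositive. For the next two, one row is zero. Against any $p$ or $f$, some mixture of the decisions therefore makes $h$ vanish.

So every interval is holdable in both senses, and both $P$ and $P_{\rm sure}$ equal the static optimum. Thm. 4(a) gives the upper bound. The preceding limit argument, using only Lem. 3(i), gives the lower bound for every $k\ge2$.

The accuracy of $q\otimes p$ is $\frac12$ whenever $p=\frac12$ or $q=\frac12$. Hence an interval is holdable for accuracy exactly when it contains $\frac12$. For $p>0$, the $F_1$ score of $q\otimes p$ is $2qp/(q+p)\le2p$. So a holdable interval contains $0$, and the choice $q=0$ shows the converse. ∎

**Proof of Corollary 6.** *Sound shields.* Both rates of $q\otimes\frac12$ equal $q$, so the two sides of a holdable box intersect. Lem. 3(i) and (iii), with the limit argument above, give the lower bound.

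Conversely, suppose that the rates of a policy satisfy the stated constraints. Define
$$q^g=\tfrac12(\rho^{\bar g}_0+\rho^{\bar g}_1),\qquad B^g=\text{the smallest box containing }(\rho^g_0,\rho^g_1)\text{ and }(q^g,q^g).\tag{9}$$
Every $q^g\otimes p$ fits $B^g$. The differences $|\rho^a_z-\rho^b_z|$, $|q^g-\rho^{\bar g}_z|$ and $|q^a-q^b|$ are all at most $\kappa$, so the boxes are $\kappa$-compatible.

Now multiply all acceptance probabilities by $1-\eta/\kappa$. The resulting boxes are $(\kappa-\eta)$-compatible, and the cost changes by at most $\eta/\kappa$. The proof of Thm. 4(a) applies.

*Sure shields.* Let $[l_z,u_z]$ be the side of a surely holdable box for label $z$.

- The map $f(y)=y$ forces $u_1=1$ or $l_0=0$.
- The map $f(y)=1-y$ forces $u_0=1$ or $l_1=0$.

Apply this to the box of Lem. 3(iii). Since $\kappa<\frac12$, each group has both rates at most $\kappa$ or both at least $1-\kappa$. Since $\kappa<\frac13$, fairness puts the two groups in the same case. This gives the lower bound.

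For the upper bound, the boxes $[0,\kappa-\eta]^2$ and $[1-\kappa+\eta,1]^2$ are surely holdable by a constant decision. Scale the acceptance probabilities, or the rejection probabilities, as before. ∎

### A.3 Bounded-Horizon Equalized Odds

For a schedule and given $s,g,z$, write
$$\ell=\rho^{\bar g}_z-\kappa,\qquad u=\rho^{\bar g}_{\bar z}+\kappa,\qquad\alpha=sn^g_z(\rho^g_z-\ell),\qquad\alpha'=sn^g_{\bar z}(u-\rho^g_{\bar z}).$$
Suppose that the remaining mass $1-s$ belongs to group $g$, has label $z$ with frequency $p$, and is accepted at rate $q$ for both labels. The final rate for $z$ is at least $\ell$, and that for $\bar z$ is at most $u$, exactly when
$$\alpha+(1-s)p(q-\ell)\ge0,\qquad\alpha'+(1-s)(1-p)(u-q)\ge0.\tag{10}$$

For $\alpha,\alpha'\ge0$, the infimum of $\alpha/p+\alpha'/(1-p)$ over $0<p<1$ is $(\sqrt\alpha+\sqrt{\alpha'})^2$. Given (1), condition (2) is therefore equivalent to
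$$(1-s)(\ell-u)\le\frac\alpha p+\frac{\alpha'}{1-p}\qquad\text{for all }p\in(0,1).\tag{11}$$

**Proof of Theorem 7, lower bound.** Take any sequence of $\delta_T$-sound shields. Associate with each the schedule that accepts $x$ at time $s$ with the nominal probability $\Pr[y_t=1\mid x_t=x]$, where $t=\lceil sT\rceil$. Given $x_t$, the label $z_t$ is independent of $y_t$. So this schedule has the same expected average cost and the same normalized expected counters as the shield.

Pass to a subsequence on which the costs tend to their limit inferior and the schedules converge weakly in $L^2$. It suffices to show that the limit schedule is feasible.

Fix $s,g,z$ and $p\in[0,1]$. Consider the environment that is nominal up to time $\lfloor sT\rfloor$ and then presents only group $g$, with independent labels equal to $z$ with probability $p$. Let $q$ be a limit point of the expected acceptance frequency in the second part.

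The four final denominators, divided by $T$, converge in $L^1$ to positive constants. So along a subsequence, the expected final rates converge to the ratios of the limiting expected counters. The audit passes with probability tending to one, and hence these ratios satisfy (10).

Taking $p=0$ gives $\alpha\ge0$ for all $g$ and $z$, which is (1). For $0<p<1$, divide the two inequalities in (10) by $p$ and $1-p$ and add them. This gives (11). ∎

**Lemma 10 (Fallback boxes).** *If (1) and (2) hold at $s\in(0,1)$, there are $\kappa$-compatible boxes $B^a,B^b$ with the following property. For each $g$, the matrix $F^g(s)$ fits $B^g$, and for every $p$ some $F^g(s)+(1-s)\,q\otimes p$ fits $B^g$.*

*Proof.* Suppose first that $\rho^a_1-\rho^a_0$ and $\rho^b_1-\rho^b_0$ have opposite signs. By (1), both have absolute value at most $2\kappa$, and the boxes (9) work.

Otherwise, choose $z$ with $\rho^g_z\ge\rho^g_{\bar z}$ for both groups. Let $B^g$ have side $[\ell,\rho^g_z]$ for label $z$ and side $[\rho^g_{\bar z},u]$ for label $\bar z$, each intersected with $[0,1]$. By (1), these boxes contain the current rates. Comparing endpoints shows that they are $\kappa$-compatible.

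Let $p\in(0,1)$ be the frequency of label $z$. It suffices to find $q\in[\rho^g_{\bar z},\rho^g_z]$ satisfying (10), that is,
$$\max\Bigl\{\rho^g_{\bar z},\ \ell-\frac{\alpha}{(1-s)p}\Bigr\}\le q\le\min\Bigl\{\rho^g_z,\ u+\frac{\alpha'}{(1-s)(1-p)}\Bigr\}.$$
Each lower bound is at most each upper bound. One comparison holds by the choice of $z$, two hold by (1), and the last is (11). The cases $p\in\{0,1\}$ follow by compactness. ∎

**Proof of Theorem 7, upper bound.** Fix a $\kappa$-feasible schedule $\sigma$, viewed as a vector of acceptance probabilities, and fix $\eta\in(0,1)$.

*A slow start.* Put $s_0=e^{-1/\eta}$ and
$$\psi(s)=\min\bigl\{1-\eta,\ \eta\max\{0,\ln(s/s_0)\}\bigr\}.$$
Define $\tilde\sigma$ by $\int_0^s\tilde\sigma=\psi(s)\int_0^s\sigma$. Since $0\le\psi\le1-\eta$ and $0\le s\psi'\le\eta$, the entries of $\tilde\sigma$ lie in $[0,1]$.

This schedule rejects everyone before $s_0$, and its rates are $\psi(s)\rho^g_z(s)$. Conditions (1) and (2) are jointly homogeneous in the rates and $\kappa$, and they weaken as $\kappa$ grows. So $\tilde\sigma$ is $(1-\eta)\kappa$-feasible. Since $\psi(1)=1-\eta$, its cost is within $\eta$ of the cost of $\sigma$. From now on, $F^g$ refers to $\tilde\sigma$.

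*The shield.* Fix a small $\xi\in(0,\frac14]$. At step $t$, the shield uses the average of $\tilde\sigma$ over $[(t-1)/T,t/T]$. It switches to a fallback at the first time $t<T$ at which an entry of some $M^g$ differs from that of $TF^g(t/T)$ by more than $\xi T$. At that time all such differences are at most $\xi T+1$.

In the nominal environment, the probability of a switch tends to zero by Azuma's inequality and a union bound. So the expected average cost tends to the cost of $\tilde\sigma$.

If there is no switch, the audit passes for small $\xi$ and large $T$, because (1) holds at $s=1$ with threshold $(1-\eta)\kappa$. If the switch occurs at $s=t/T\le s_0$, nobody has been accepted yet. The shield then keeps rejecting, and the audit passes.

*The fallback for $s>s_0$.* Take the boxes of Lem. 10 for the threshold $(1-\eta)\kappa$. For each side form $h$ of $B^g$, put
$$\beta_h=\min\bigl\{1,\ -h(F^g(s))/(1-s)\bigr\}\ge0,\qquad\tilde h(y,z)=h(y,z)-\beta_h .$$
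By Lem. 10 and the bound $h(y,z)\le1$, the forms $\tilde h$ of each group satisfy the hypothesis of Lem. 9(a).

Start eight weights at $1$, and multiply those of the arriving group by $1+\xi\tilde h(y,z)$. Choose decisions by Lem. 9(a), so that the sum of the weights is a supermartingale. Except with probability $8e^{-\xi^2T}$, all final weights are at most $e^{\xi^2T}$.

Since $|\tilde h|\le2$, the inequality $\ln(1+x)\ge x-x^2$ then bounds the sum of $\tilde h$ over the later steps of group $g$ by $5\xi T$. There are at most $(1-s)T$ such steps, so at the horizon
$$h(M^g)\le Th(F^g(s))+4(\xi T+1)+5\xi T+(1-s)T\beta_h\le9\xi T+4 .$$
Every denominator is at least $s_0T\min_{g,z}n^g_z-2(\xi T+1)$. For small $\xi$ and large $T$, each final rate is therefore within $\eta\kappa/2$ of its side of $B^g$, and the audit passes.

The shield is thus $8e^{-\xi^2T}$-sound, and hence $\delta_T$-sound for large $T$. Letting $\eta\to0$ completes the proof. ∎

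**Proof of Corollary 8.** Here $n^g_z=\frac14$. Let $j_g=\rho^g_1-\rho^g_0$ and $j=(j_a+j_b)/2$. The accuracy of a schedule is $(1+j(1))/2$. Every schedule satisfies $(s\,j(s))'\le J$, with equality when it follows the test.

Take $z=1$ in (2). By the inequality $(\sqrt x+\sqrt y)^2\le2(x+y)$, the right side is at most $s(2\kappa+j_g-j_{\bar g})/2$. Averaging over the two groups gives
$$(1-s)(j-2\kappa)\le s\kappa,\qquad\text{that is,}\qquad s\,j(s)\le\kappa\Bigl(\frac1r-r\Bigr)\quad\text{for }r=1-s.\tag{12}$$
Hence $j(1)\le\kappa/r+(J-\kappa)r$ for every $r\in(0,1]$. Since $J\ge2\kappa$, we may take $r=r^*=\sqrt{\kappa/(J-\kappa)}$. This gives $j(1)\le2\sqrt{\kappa(J-\kappa)}$.

The stated schedule gives both groups the same rates and has $j\ge0$, so its feasibility is equivalent to (12). It satisfies
$$(s\,j)'=\min\{J,\ \kappa(1+r^{-2})\}.$$
So (12) holds with equality until $s=1-r^*$ and remains true afterwards, when $(sj)'=J$. This schedule therefore attains the bound. ∎
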